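# A Short Proof of the Tight Lower Bound for Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Swap regret measures how much an online algorithm would have gained by relabeling its actions in hindsight. For $N$ actions and $T$ time steps, Ito [8] proved the tight lower bound $\Omega(\sqrt{TN\log N})$, assuming that $N\ge 2^{64}$ and that $T$ lies roughly between $N\log N$ and $N^{3/2}/\log N$. This paper gives a one-page proof, whose only probabilistic ingredient is that a fair random sign has mean zero. The proof covers every $N\ge2$ and $T\ge1$ and improves the constant. In particular, it confirms Ito's conjecture that the upper limit on $T$ is unnecessary.

## 1 Introduction

Repeated choice among finitely many actions is a basic model in online learning and game theory. At each time step $t$, a player selects $i^t\in[N]=\{1,\dots,N\}$ and pays the entry $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^N$ that it has not yet seen. It then observes either the whole vector (*full information*) or only that entry (*bandit* feedback). The environment is adaptive, so it may react to the player's earlier actions.

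*External regret* compares the player with the best fixed action. *Swap regret* [4] allows a stronger competitor, which picks a map $F:[N]\to[N]$ in hindsight and plays $F(i)$ whenever the player played $i$. It is the maximum over $F$ of
$$R^T(F)=\sum_{t=1}^T\bigl(\ell^t_{i^t}-\ell^t_{F(i^t)}\bigr).$$

Blum and Mansour [4] gave a full-information algorithm with swap regret $O(\sqrt{TN\log N})$ and proved a lower bound of $\Omega(\sqrt{TN})$. The main theorem of Ito [8, Theorem 1] supplies the missing factor $\sqrt{\log N}$ in the range shown in Table 1. Its proof uses nine lemmas, involving binomial tail estimates, order statistics and union bounds.

**Table 1:** Lower bounds on expected swap regret. All of them hold even with full information.

| Source | Lower bound | Restrictions |
|---|---|---|
| Blum and Mansour [4] | $\Omega(\sqrt{TN})$ | $T=\Omega(N)$, $\ T\le e^{N/288}/\sqrt N$ |
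| Ito [8] | $2^{-11}\sqrt{TN\log N}$ | $N\ge2^{64}$, $\ 4N\log N\le T\le N^{3/2}/(2^8\log N)$ |
| **Theorem 1** | $\frac1{43}\min\{T,\sqrt{TN\log_2N}\}$ | $N\ge2$ |

### Our contribution

We give a short, self-contained proof of the following stronger statement.

**Theorem 1.** *For all integers $N\ge2$ and $T\ge1$, there is an adaptive environment in which every randomized online algorithm satisfies*
$$\mathbf E\Bigl[\max_{F:[N]\to[N]}R^T(F)\Bigr]\ \ge\ \frac1{43}\min\Bigl\{T,\ \sqrt{TN\log_2N}\Bigr\}.$$

Section 4 contains the entire proof.

**Remark.** If $T\ge N\log N$, the right-hand side is at least $\frac1{43}\sqrt{TN\log N}$, whether $\log$ is natural or binary. Theorem 1 therefore contains Ito's theorem. It also removes the upper limit on $T$, as conjectured in the remark following that theorem.

The environment analyzed in [4, 8] gives random losses to the actions, and *blocks* an action that has been played often by raising its loss to $1$. This forces the player to use many actions. However, a blocked action also becomes a poor target for $F$, so the player may try to block exactly the good targets. Ito rules this out by a union bound over all $N^T$ action sequences. That step requires very small failure probabilities, and it causes the upper limit on $T$.

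We avoid this difficulty by changing the environment in three ways.

1. **A small penalty replaces blocking.** The penalty is so small that $F$ keeps half of its guaranteed gain even if all of its targets are penalized. We never need to know which targets the player has spoiled.
2. **Targets are chosen one bit at a time.** Actions carry labels of about $\log_2N$ bits, and each bit has its own phase of the game. Choosing a good target amounts to reading off the signs of one-dimensional random walks, so no extreme-value estimate is needed.
3. **The penalty starts when a walk reaches a fixed height.** The walk then stops. A walk $W$ confined to $[-a,a]$ satisfies $|W|\ge W^2/a$, and the mean of $W^2$ is its expected number of moves, however adaptively the player behaves. This replaces the tail estimates.

## 2 Related Work

The closest works are those of Blum and Mansour [4] and Ito [8]. We take from them the plan of making overused actions unattractive, so that the player must either pay for using them or spread its choices. To our knowledge, [8] contains the only previous proof of the tight bound with full information. That paper also gives a reduction from external to swap regret, a separate result that we do not revisit.

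The other ingredients have precedents too. Phases of fair signs, with a comparator that matches the majority in each phase, are standard in external-regret lower bounds; see Ben-David, Pál and Shalev-Shwartz [3]. Locking in a random bias once it reaches a threshold resembles the early stopping used by Qiao and Valiant [10] for calibration. Identity (4) below is the classical computation of the expected duration of gambler's ruin. Anagnostides et al. [1] combine forced diversity of play with deviations into a hypercube to bound linear swap regret on a particular convex body.

Bacchiocchi, Cesari and Colomboni [2] use a small bonus that is withdrawn from an arm after $4T/N$ plays. For large $N$ and $T=\Omega(N\log N)$, they show that bandit feedback forces realized external regret $\Omega(\sqrt{TN\log N})$, and hence also that much swap regret. Their argument relies on hiding information from the player. It does not apply with full information, where external regret $O(\sqrt{T\log N})$ is achievable.

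Dagan et al. [6] and Peng and Rubinstein [9] study swap regret defined through the player's distributions rather than its sampled actions. Their lower bounds hold for oblivious environments, but fall short of $\sqrt{TN\log N}$ by logarithmic or $N^{o(1)}$ factors. Like Ito's theorem, Theorem 1 concerns sampled actions. For background, including the link to correlated equilibria, see [5, 7].

## 3 Problem Statement

The game lasts $T$ steps. At step $t$, the player uses its past observations to choose a distribution $p^t$ on $[N]$, and draws $i^t$ from it. The environment chooses $\ell^t\in[0,1]^N$ without seeing $i^t$, possibly at random. The player then pays $\ell^t_{i^t}$ and receives its feedback. We allow the player to observe all of $\ell^t$, so the result also applies to bandit feedback.

The model of [8] lets $\ell^t$ depend on $p^1,\dots,p^t$ and $i^1,\dots,i^{t-1}$. Our environment uses only $i^1,\dots,i^{t-1}$ and its own random signs. We fix an arbitrary algorithm and write
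$$\rho=\mathbf E\Bigl[\max_{F:[N]\to[N]}R^T(F)\Bigr].$$
Since the maximum is inside the expectation, $\rho\ge\mathbf E[R^T(F)]$ even when $F$ depends on the whole course of the game.

## 4 Proof for Lower Bound

We construct the environment and then bound $\rho$ in two ways. Constant maps gain when the player often chooses penalized actions, and a map chosen in hindsight gains when it often chooses unpenalized ones.

### 4.1 Environment construction

Set
$$d=\lfloor\log_2N\rfloor,\qquad a=\Bigl\lceil\sqrt{T/(Nd)}\Bigr\rceil .$$
Since $2^d\le N$, we can give each action $j$ a label $(v_1(j),\dots,v_d(j))\in\{-1,1\}^d$ so that every sign vector is used at least once. Since $T\le dNa^2$, we can split $[T]$ into consecutive, possibly empty, *phases* $I_1,\dots,I_d$ with $|I_k|\le Na^2$.

The environment keeps a counter $W_{jk}$, initially $0$, for each action $j$ and phase $k$. At step $t\in I_k$ it does the following.

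1. It calls action $j$ *penalized* if currently $|W_{jk}|=a$. Let $b^t_j=1$ for penalized actions and $b^t_j=0$ for the others.
2. It draws a fresh uniform sign $s^t\in\{-1,1\}$ and sets, for every $j\in[N]$,
$$\ell^t_j=\frac15\Bigl(2-2s^tv_k(j)+\frac{b^t_j}{a}\Bigr)\in[0,1].\tag{1}$$
3. After the player has acted, it adds $s^t$ to $W_{i^tk}$, unless $i^t$ is penalized.

Every counter thus stays in $[-a,a]$, and never moves again after reaching $\pm a$. From now on, $W_{jk}$ denotes the **final** value of the counter.

By (1), every map $F$ satisfies
$$5R^T(F)=\sum_{k=1}^d\sum_{t\in I_k}\Bigl(2s^tv_k(F(i^t))-2s^tv_k(i^t)+\frac{b^t_{i^t}-b^t_{F(i^t)}}{a}\Bigr).\tag{2}$$
The player chooses $i^t$ without seeing $s^t$, so
$$\mathbf E[s^tX]=0\quad\text{whenever $X$ is a function of } s^1,\dots,s^{t-1},\,i^1,\dots,i^t.\tag{3}$$

Let $u=\mathbf E\bigl[\sum_t(1-b^t_{i^t})\bigr]$ be the expected number of steps at which the chosen action is not penalized. Step $t$ changes the sum of the squared counters by $(1-b^t_{i^t})(1+2ws^t)$, where $w$ is the value, just before the step, of the chosen action's counter in the current phase. The term containing $s^t$ has mean zero by (3). Summing over $t$ gives
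$$\mathbf E\Bigl[\sum_{j,k}W_{jk}^2\Bigr]=u.\tag{4}$$

**Lemma 1.** $5a\rho\ge T-2u$.

*Proof.* For a constant map $F\equiv j$, both terms of (2) containing $s^t$ have mean zero by (3). Averaging over $j\in[N]$ gives
$$5a\rho\ \ge\ (T-u)-\mathbf E\Bigl[\frac1N\sum_{j,t}b^t_j\Bigr].$$
If $j$ is penalized at a step $t\in I_k$, then $|W_{jk}|=a$. Hence $b^t_j\le W_{jk}^2/a^2$ for all $t\in I_k$, and
$$\frac1N\sum_{j,t}b^t_j\ \le\ \sum_{j,k}\frac{|I_k|}{Na^2}\,W_{jk}^2\ \le\ \sum_{j,k}W_{jk}^2.$$
The right-hand side has mean $u$ by (4). $\square$

### 4.2 Analysis with a map chosen in hindsight

By Lemma 1, a player can keep its regret well below $T/a$ only by choosing unpenalized actions often. The next lemma charges it for each such choice.

**Lemma 2.** $5a\rho\ge u$.

*Proof of Theorem 1.* Adding Lemma 1 to twice Lemma 2 gives $15a\rho\ge T$. We have $\lceil x\rceil\le2\max\{1,x\}$ for $x>0$, and $d\ge\frac12\log_2N$. Therefore
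$$\rho\ \ge\ \frac{T}{15a}\ \ge\ \frac1{30}\min\bigl\{T,\sqrt{TNd}\bigr\}\ \ge\ \frac1{30\sqrt2}\min\bigl\{T,\sqrt{TN\log_2N}\bigr\},$$
and $30\sqrt2<43$. $\square$

*Proof of Lemma 2.* At the end of the game, choose for each $i$ an action $F(i)$ with
$$v_k(F(i))=\operatorname{sign}(W_{ik})\quad\text{for all }k\in[d],$$
where $\operatorname{sign}(0)=1$. Such an action exists because every sign vector is a label. We consider the three terms of (2) in turn.

For the first term, we split the steps according to whether $i^t$ is penalized. The counter $W_{ik}$ is the sum of $s^t$ over the unpenalized plays of $i$ in phase $k$. The unpenalized steps therefore contribute
$$2\sum_{i,k}v_k(F(i))\,W_{ik}=2\sum_{i,k}|W_{ik}|\ \ge\ \frac2a\sum_{i,k}W_{ik}^2,$$
and the right-hand side has mean $2u/a$ by (4).

If instead $i^t$ is penalized at $t\in I_k$, its counter took its final value before step $t$, which already fixed the bit $v_k(F(i^t))$. So, although $F$ depends on the future, the product $b^t_{i^t}\,v_k(F(i^t))$ is a function of $s^1,\dots,s^{t-1},i^1,\dots,i^t$. By (3), the penalized steps contribute mean zero.

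The second term has mean zero by (3).

The third term is at least $-(1-b^t_{i^t})/a$, because $b^t_{F(i^t)}\le1$. Its sum over $t$ has mean at least $-u/a$.

Altogether, $5\rho\ge5\,\mathbf E[R^T(F)]\ge2u/a-u/a=u/a$. $\square$

## 5 Conclusion

We proved that expected swap regret is $\Omega(\min\{T,\sqrt{TN\log N}\})$ for all $N\ge2$ and $T\ge1$. Once blocking is replaced by a small penalty attached to stopped random walks, the bound follows from one second-moment identity and two choices of comparator. The proof uses both the adaptivity of the environment and the fact that regret is measured on sampled actions. It does not determine the exact logarithmic factors for the distributional notion of [6, 9].

## Broader impact

This work simplifies and extends a mathematical result, and we foresee no direct societal consequences.
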